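# A Short Proof of FDR Control for Empirical Bayes Testing in Nonparametric Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abraham, Castillo and Gassiat proved that, in a two-state nonparametric hidden Markov model, the empirical Bayes $\ell$-value procedure at level $t$ has false discovery rate tending to $\min(t,\pi_0)$, where $\pi_0$ is the probability of the null state. We give a short, self-contained proof, using one deterministic inequality and a variance bound for a two-state Markov chain. The proof needs neither their moment condition nor any convergence rate for the estimators. The same inequality yields their theorem on optimal power without its continuity assumption, so that discrete observations are also covered.

**Keywords:** multiple testing, hidden Markov models, false discovery rate, true discovery rate, forward–backward recursion

## 1. Introduction

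### 1.1 Aim of the Paper

Suppose that a two-state hidden Markov model (HMM) is observed at $N$ sites, and that we wish to find the sites in the non-null state. The procedure of Sun and Cai (2009) ranks the sites by their estimated posterior null probabilities, called $\ell$-values. It rejects as many as possible while keeping the average of the rejected values at most $t$.

The main theorem of Abraham, Castillo and Gassiat (2021), henceforth ACG, gives the limiting false discovery rate (FDR) of this procedure when the emission densities are estimated nonparametrically from the same data. A companion theorem shows that its marginal true discovery rate is asymptotically optimal. Both are stated in Section 2.2 of ACG. We reprove them under weaker assumptions.

- Theorem 2 is the FDR theorem, with a finite-sample error bound. The proof controls only the *sum* of the errors in the $\ell$-values, and does so in terms of the *bounded* quantities $f_0(X_i)/(f_0(X_i)+f_1(X_i))$. No tail estimate, forgetting theorem or ergodic theorem for $\ell$-values is required.
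- Theorem 3 is the power theorem. The proof evaluates a deterministic inequality at the random rejection threshold. It therefore needs no limit for that threshold and no information on the limiting law of the $\ell$-values.

As in ACG, consistency of the estimators is a hypothesis of both theorems. Their construction of such estimators is a separate result, which we neither use nor reprove.

### 1.2 Context

*Multiple testing.* Thresholding by the posterior FDR goes back at least to Müller et al. (2004) and Sun and Cai (2007, 2009). We keep the broad plan of ACG, which is to compare the true and estimated posterior FDRs and to show that the number of rejections is of order $N$. Two elementary observations also come from their proof: an $\ell$-value is bounded in terms of the likelihood ratio at its own site, and one further rejection barely changes the average of the rejected values.

The inequality behind the power theorem is the usual Neyman–Pearson bound, used in this setting by Sun and Cai and by ACG. For independent observations, Nie and Wu (2023) treat $\ell$-values with atoms through randomised oracle rules. Lyu, Zhang and Cao (2024) prove asymptotic FDR control in a related four-state model with monotone densities.

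*Hidden Markov models.* The forward–backward recursion is due to Baum et al. (1970). Its contraction in log-odds coordinates is the two-dimensional case of a theorem of Birkhoff (1957). This is a familiar tool in filter stability (Atar and Zeitouni, 1997); see also Verbitskiy (2015) for the binary HMM viewed as a random field Ising chain.

The closest precursor of our Lemma 4 is Proposition 2.2 of De Castro, Gassiat and Le Corff (2017), on which ACG rely. It bounds the error at each site, for any finite number of states. The summed two-state bound that suffices here takes only a few lines to prove.

### 1.3 Setting

Let $\theta=(\theta_i)_{i\le N}$ be a Markov chain on $\{0,1\}$ with initial law $\pi$ and transition matrix $Q$. Given $\theta$, the observations $X=(X_i)_{i\le N}$ are independent, and $X_i$ has density $f_{\theta_i}$ with respect to a $\sigma$-finite measure $\mu$ on an arbitrary measurable space. Write $H=(Q,\pi,f_0,f_1)$, and let $\Pi$ and $E$ denote probability and expectation under $H$.

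A procedure is a map $\psi=\psi(X)\in\{0,1\}^N$, where $\psi_i=1$ means that the hypothesis $\theta_i=0$ is rejected. Allowing independent randomisation changes nothing below. The $\ell$-values are $\ell_i=\Pi(\theta_i=0\mid X)$. Conditioning on $X$ gives

$$
\mathrm{FDR}(\psi):=E\,\frac{\sum_i(1-\theta_i)\psi_i}{1\vee\sum_i\psi_i}=E[\mathrm{postFDR}(\psi)],
\qquad
\mathrm{postFDR}(\psi):=\frac{\sum_i\ell_i\psi_i}{1\vee\sum_i\psi_i}. \tag{1}
$$

The expected numbers of rejections and of false rejections per site are

$$
R(\psi)=\frac1N E\sum_i\psi_i,\qquad V(\psi)=\frac1N E\sum_i\ell_i\psi_i .
$$

For a stationary chain, the marginal false and true discovery rates are

$$
\mathrm{mFDR}(\psi)=\frac{V(\psi)}{R(\psi)}\quad(\text{with }0/0=0),\qquad
\mathrm{mTDR}(\psi)=\frac{R(\psi)-V(\psi)}{\pi_1}.
$$

We write $x_+=\max(x,0)$.

### 1.4 Outline of the Paper

Section 2 defines the procedure and states the theorems. Section 3 compares their assumptions and proofs with those of ACG. The proofs are in Section 4, apart from a standard variance bound, which is proved in Appendix A.

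## 2. The Empirical Bayesian Procedure

### 2.1 Definition

Put $f=f_0+f_1$. Almost surely $f(X_i)>0$, so we may define

$$
p_i=\frac{f_0(X_i)}{f(X_i)},\qquad w_i(0)=p_i,\qquad w_i(1)=1-p_i .
$$

By Bayes' formula,

$$
\Pi(\theta=v\mid X)\ \propto\ \pi_{v_1}\prod_{i<N}Q_{v_iv_{i+1}}\prod_{i\le N}w_i(v_i),\qquad v\in\{0,1\}^N. \tag{2}
$$

Let $\hat H=(\hat Q,\hat\pi,\hat f_0,\hat f_1)$ be an estimator computed from $X$, with error

$$
e_N=\max\big\{\|\hat Q-Q\|_F,\ \|\hat\pi-\pi\|,\ \|\hat f_0-f_0\|_\infty,\ \|\hat f_1-f_1\|_\infty\big\}
$$

in the Frobenius, Euclidean and supremum norms. The components of $\hat H$ are nonnegative, as is needed to speak of a posterior under $\hat H$. A signed estimator is replaced by its positive part, which does not increase $e_N$.

The estimated $\ell$-values $\hat\ell_i$ are computed from (2) using $\hat\pi$, $\hat Q$ and $\hat p_i=\hat f_0(X_i)/(\hat f_0+\hat f_1)(X_i)$. They equal the posterior null probabilities under $\hat H$ whenever those are defined. If $\hat p_i$ is of the form $0/0$, it may be given any value in $[0,1]$. The same applies to the $\hat\ell_i$ if the normalising constant in (2) vanishes, which can happen only when $\hat\pi$ or $\hat Q$ has a zero entry.

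**Definition 1.** Fix $t\in(0,1]$ and order the estimated $\ell$-values as $\hat\ell_{(1)}\le\dots\le\hat\ell_{(N)}$. Let

$$
\hat K=\max\Big\{0\le K\le N:\ \sum_{i\le K}\hat\ell_{(i)}\le tK\Big\}.
$$

The procedure $\hat\varphi$ rejects at $\hat K$ sites with the smallest $\hat\ell_i$, with any rule for breaking ties.

We make two assumptions on $H$.

**Assumption A.** For every $M>0$, the set $\{x:f_1(x)>Mf_0(x)\}$ has positive $\mu$-measure.

**Assumption B.** All entries of $Q$ are at least $\delta$, for some $\delta>0$, and $\pi$ is invariant for $Q$.

Assumption B gives $\pi_0,\pi_1\ge\delta$. Assumption A then gives $\Pi(p_1<\eta)>0$ for every $\eta>0$, so that

$$
c:=E\big(t-16\delta^{-2}p_1\big)_+>0 .
$$

We also set $\omega(\varepsilon)=\int\min(f,\varepsilon)\,d\mu$. By dominated convergence, $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Throughout, $C$ denotes a constant that depends only on $\delta$ and may change from line to line.

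### 2.2 Theoretical Guarantees

**Theorem 2.** *Under Assumptions A and B, for every $N$ and every $\varepsilon\in(0,\delta/2]$,*

$$
\big|\mathrm{FDR}(\hat\varphi)-\min(t,\pi_0)\big|\le\frac Cc\Big(\Pi(e_N>\varepsilon)+\varepsilon+\omega(\varepsilon)+N^{-1/2}\Big). \tag{3}
$$

*In particular, if $e_N\to0$ in probability, then $\mathrm{FDR}(\hat\varphi)\to\min(t,\pi_0)$.*

Optimality of the power requires no further assumption.

**Theorem 3.** *Under Assumptions A and B, if $e_N\to0$ in probability, then*

$$
\begin{aligned}
\mathrm{mTDR}(\hat\varphi)&=\sup\{\mathrm{mTDR}(\psi):\mathrm{mFDR}(\psi)\le \mathrm{mFDR}(\hat\varphi)\}+o(1)\\
&=\sup\{\mathrm{mTDR}(\psi):\mathrm{mFDR}(\psi)\le t\}+o(1).
\end{aligned}
$$

*The competing procedures $\psi$ may depend on $H$.*

## 3. Discussion

### 3.1 Applicability of the Results

ACG take $\mu$ to be Lebesgue measure on $\mathbb R$ or counting measure on $\mathbb Z$. They assume that $f_1/f_0\to\infty$ on one side of some $x^*\in[-\infty,\infty]$, with $0/0=0$. For counting measure and finite $x^*$, this means $f_1(x^*)>0=f_0(x^*)$. In every case Assumption A follows. They also impose Assumption B, together with the following conditions:

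- $Q$ has full rank;
- both emission densities have a finite moment of some order $\nu>0$;
- $\Pi(e_N>\varepsilon_N)\to0$, where $\varepsilon_N(\log N)^u\to0$ for some $u>1+1/\nu$;
- for the power theorem, $(f_1/f_0)(X_1)$ has a continuous and strictly increasing distribution function.

The third condition implies that $e_N\to0$ in probability, and we do not use the other three. Theorems 2 and 3 therefore contain the two theorems of ACG. Theorem 3 also settles the question, raised in their Section 4.4, of optimality for discrete observations.

### 3.2 Comparison with the Original Proofs

The FDR proof in ACG uses seven lemmas and two imported results on HMM smoothing. The table shows what replaces them.

| Task | In ACG | Here |
|---|---|---|
| Compare $\hat\ell_i$ with $\ell_i$ | The sitewise bound of De Castro et al. (2017) | A scalar contraction, summed over sites |
| Handle small density values | Moment bounds for maxima of reciprocal densities over logarithmic windows | $\lvert\hat p_i-p_i\rvert\le1$ and dominated convergence |
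| Obtain order $N$ rejections | Windowed $\ell$-values, a forgetting theorem of Cappé et al. (2005), and ergodicity | An average of a function of one observation |
| Show that the mean $\ell$-value tends to $\pi_0$ | The same three tools | Conditional Jensen inequality |

Their power proof uses six further lemmas. These introduce $\ell$-values for a doubly infinite sample, prove that their distribution function is continuous and strictly increasing, and deduce convergence of the threshold and continuity of the optimal power. Section 4.2 needs none of these steps.

### 3.3 Uniformity in the Parameters

The bound (3) also gives the uniform FDR statement in Section 4.3 of ACG. First,

$$
c\ge\frac t2\,\Pi\Big(f_1(X_1)>\frac{32}{t\delta^2}f_0(X_1)\Big).
$$

Second, on $\mathbb R$ or $\mathbb Z$, for every $r>0$,

$$
\omega(\varepsilon)\le(2r+1)\varepsilon+r^{-\nu}\int|x|^\nu f\,d\mu .
$$

Under their moment condition, the choice $r=\varepsilon^{-1/(1+\nu)}$ gives $\omega(\varepsilon)=O(\varepsilon^{\nu/(1+\nu)})$. On their parameter classes, $\delta$ and $c$ are bounded below and the moment is bounded above. The FDR thus converges uniformly whenever the estimators are uniformly consistent.

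## 4. Proofs

### 4.1 Proofs: FDR Control

Summing (2) over the coordinates on either side of $i$ gives $\Pi(\theta_i=v\mid X)\propto\alpha_i(v)w_i(v)\beta_i(v)$. Here $\alpha_1=\pi$, $\beta_N=(1,1)$, and

$$
\alpha_{i+1}(v)=\sum_u\alpha_i(u)w_i(u)Q_{uv},\qquad
\beta_{i-1}(v)=\sum_u\beta_i(u)w_i(u)Q_{vu}.
$$

In terms of $a_i=\log(\alpha_i(0)/\alpha_i(1))$ and $b_i=\log(\beta_i(0)/\beta_i(1))$, these relations become

$$
a_{i+1}=T(a_i,p_i,Q),\qquad b_{i-1}=T(b_i,p_i,Q^{\top}),\qquad \ell_i=L(a_i+b_i,p_i), \tag{4}
$$

where

$$
T(a,p,M)=\log\frac{M_{00}\,pe^a+M_{10}(1-p)}{M_{01}\,pe^a+M_{11}(1-p)},
\qquad
L(a,p)=\frac{pe^a}{pe^a+1-p}.
$$

Let $I=[\delta/2,2]$ and $B=\log(4/\delta)$. Call an input $(Q,p_1,\dots,p_n,a_1,b_n)$ to the recursion (4) *admissible* if $Q\in I^{2\times2}$, all $p_i\in[0,1]$, and $a_1,b_n\in[-B,B]$. Since $|T|\le B$ whenever $M\in I^{2\times2}$, an admissible input keeps every $a_i$ and $b_i$ in $[-B,B]$.

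The input that produces the true $\ell$-values is admissible. The denominator of $L$ is at least $\min(1,e^a)$, and hence

$$
\ell_i\le e^{2B}p_i=16\delta^{-2}p_i. \tag{5}
$$

The next lemma is deterministic, so it applies however $\hat H$ depends on the data.

**Lemma 4.** *For any two admissible inputs of length $n$, the second marked by primes, the outputs of (4) satisfy*

$$
\sum_{i\le n}|\ell_i-\ell_i'|\le C\Big(1+n\|Q-Q'\|_F+\sum_{i\le n}|p_i-p_i'|\Big).
$$

**Proof.** The function $T$ is smooth, hence Lipschitz, on the compact convex set $[-B,B]\times[0,1]\times I^{2\times2}$. Moreover,

$$
\partial_aT=\frac{M_{00}\,pe^a}{M_{00}\,pe^a+M_{10}(1-p)}-\frac{M_{01}\,pe^a}{M_{01}\,pe^a+M_{11}(1-p)}.
$$

The two fractions lie in $(0,1)$ when $0<p<1$, and are equal when $p\in\{0,1\}$. By compactness, $|\partial_aT|\le\rho$ on this set for some $\rho=\rho(\delta)<1$. Therefore

$$
|a_{i+1}-a'_{i+1}|\le\rho\,|a_i-a_i'|+C\big(\|Q-Q'\|_F+|p_i-p_i'|\big).
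$$

Sum over $i<n$, add $|a_1-a_1'|\le2B$, and rearrange to obtain

$$
(1-\rho)\sum_{i\le n}|a_i-a_i'|\le2B+C\Big(n\|Q-Q'\|_F+\sum_{i\le n}|p_i-p_i'|\Big).
$$

The same argument, run from right to left, bounds $\sum_i|b_i-b_i'|$. The result follows because $L$ is smooth, hence Lipschitz, on $[-2B,2B]\times[0,1]$. ∎

**Proof of Theorem 2.** Write

$$
\Delta=\frac1N\sum_i|\hat\ell_i-\ell_i|,\qquad
\hat k=\frac{\hat K}N,\qquad
\hat t=\frac{\sum_i\hat\ell_i\hat\varphi_i}{1\vee\hat K},\qquad
\hat s=\frac1N\sum_i\hat\ell_i .
$$

*Step 1: the average error is small.* Evaluate all densities at $X_i$. Since $(1-\hat p_i)\hat f_0=\hat p_i\hat f_1$, we have

$$
f\cdot(p_i-\hat p_i)=(1-\hat p_i)(f_0-\hat f_0)-\hat p_i(f_1-\hat f_1).
$$

On the event $\{e_N\le\varepsilon\}$, this gives $|p_i-\hat p_i|\le\min(1,\varepsilon/f(X_i))$. The last quantity has expectation at most $\omega(\varepsilon)$, because the density of $X_i$ is at most $f$. On the same event, the entries of $\hat Q$ and $\hat\pi$ lie in $I$, so the input producing the $\hat\ell_i$ is admissible. Since $\Delta\le1$ always, Lemma 4 gives

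$$
E\Delta\le\Pi(e_N>\varepsilon)+C\big(N^{-1}+\varepsilon+\omega(\varepsilon)\big). \tag{6}
$$

*Step 2: a positive fraction of sites is rejected.* Every site with $\hat\ell_i<t$ is rejected. By (5),

$$
\hat k\ \ge\ \frac1N\sum_i(t-\hat\ell_i)_+\ \ge\ c-U-\Delta,
\qquad
U:=\Big|\frac1N\sum_i(t-16\delta^{-2}p_i)_+-c\Big|. \tag{7}
$$

The variance bound of Lemma 6 (Appendix A) gives $EU\le(\delta N)^{-1/2}$.

*Step 3: the mean $\ell$-value is close to $\pi_0$.* The average $N^{-1}\sum_i\ell_i$ is the conditional expectation of $N^{-1}\sum_i(1-\theta_i)$ given $X$. By Jensen's inequality and Lemma 6,

$$
E|\hat s-\pi_0|\le E\Delta+E\Big|\frac1N\sum_i(1-\theta_i)-\pi_0\Big|\le E\Delta+(\delta N)^{-1/2}.
$$

*Step 4: conclusion.* By construction, $\hat t\le\min(t,\hat s)$, with equality if $\hat K=N$. If $\hat K<N$, maximality of $\hat K$ gives $\hat K\hat t+1>(\hat K+1)t$, and so

$$
\hat k\,(t-\hat t)\le1/N\qquad\text{on }\{\hat K<N\}. \tag{8}
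$$

In both cases $\hat k\,|\hat t-\min(t,\hat s)|\le1/N$. By (1), we also have $\hat k\,|\mathrm{postFDR}(\hat\varphi)-\hat t|\le\Delta$.

Let $W=|\mathrm{postFDR}(\hat\varphi)-\min(t,\pi_0)|$, which is at most $1$. By (7) and the triangle inequality,

$$
cW\le\hat kW+U+\Delta\le\frac1N+|\hat s-\pi_0|+U+2\Delta .
$$

Taking expectations and using Steps 1–3 proves (3). If $e_N\to0$ in probability, let $N\to\infty$ and then $\varepsilon\to0$. ∎

### 4.2 Proofs: TDR Optimality

We keep the notation above and work under the assumptions of Theorem 3. By (6), $E\Delta\to0$. For $\lambda\in[0,1]$, define

$$
G(\lambda)=\frac1N\sum_i(\lambda-\ell_i)_+,\qquad
\hat G(\lambda)=\frac1N\sum_i(\lambda-\hat\ell_i)_+,\qquad
g_N(\lambda)=EG(\lambda).
$$

**Lemma 5.** *We have $\sup_{\lambda\in[0,1]}|\hat G(\lambda)-g_N(\lambda)|\to0$ in probability.*

**Proof.** We have $|\hat G-G|\le\Delta$, and both $G$ and $g_N$ are 1-Lipschitz. By passing to a finite grid, it suffices to show that $E|G(\lambda)-g_N(\lambda)|\to0$ for each fixed $\lambda$.

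Fix $m$, put $n=\lfloor N/m\rfloor$, and split the first $nm$ sites into consecutive blocks of length $m$. Let $\ell_i'$ be the conditional probability that $\theta_i=0$ given only the observations in the block of $i$. On each block, $(\ell_i)$ and $(\ell_i')$ are outputs of (4) for admissible inputs that differ only in their two boundary values. By Lemma 4, the sum of $|\ell_i-\ell_i'|$ over a block is at most $C$.

Thus $G(\lambda)$ lies within $C/m+m/N$ of $(nm)^{-1}\sum_{i\le nm}(\lambda-\ell_i')_+$. By stationarity, the latter is the average of one fixed $[0,1]$-valued function over the $n$ blocks. Lemma 6 yields

$$
E|G(\lambda)-g_N(\lambda)|\le\frac{2C}m+\frac{2m}N+(\delta n)^{-1/2}.
$$

Let $N\to\infty$ and then $m\to\infty$. ∎

**Proof of Theorem 3.**

*Step 1: an upper bound for competitors.* We show that, for any sequence of procedures $\psi$,

$$
\mathrm{mFDR}(\psi)\le t+o(1)\quad\Longrightarrow\quad \mathrm{mTDR}(\psi)\le\mathrm{mTDR}(\hat\varphi)+o(1). \tag{9}
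$$

Write $R=R(\psi)$ and $V=V(\psi)$, so that $V\le tR+o(1)$. Since $(\lambda-\ell_i)\psi_i\le(\lambda-\ell_i)_+$,

$$
\lambda R-V\le g_N(\lambda)\qquad\text{for all }\lambda\in[0,1].
$$

Both sides are deterministic functions of $\lambda$, so we may evaluate them at a random point. Take $\hat\lambda=\hat\ell_{(\hat K+1)}$ if $\hat K<N$, and $\hat\lambda=1$ otherwise. Rejected sites have $\hat\ell_i\le\hat\lambda$, and the other sites have $\hat\ell_i\ge\hat\lambda$. Hence $\hat G(\hat\lambda)=\hat k(\hat\lambda-\hat t)$, and Lemma 5 gives

$$
\hat\lambda R-V\le\hat k(\hat\lambda-\hat t)+o_p(1). \tag{10}
$$

We claim that $R\le\hat k+o_p(1)$. This is immediate on $\{\hat K=N\}$. On $\{\hat K<N\}$, maximality of $\hat K$ gives $\hat\lambda>t$, so (8) and (7) imply

$$
\hat\lambda-t\ \ge\ \hat k(\hat\lambda-t)\ \ge\ \hat G(\hat\lambda)-\frac1N\ \ge\ \hat G(t)-\frac1N\ \ge\ c-o_p(1).
$$

On the same event, (8), (10) and $V\le tR+o(1)$ give $(\hat\lambda-t)(R-\hat k)\le o_p(1)$. Dividing by $\hat\lambda-t$ proves the claim.

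Multiply the claim by $1-\hat\lambda\in[0,1]$ and add (10). We obtain

$$
R-V\le\hat k(1-\hat t)+o_p(1)=\frac1N\sum_i(1-\ell_i)\hat\varphi_i+o_p(1).
$$

The positive part of $R-V-N^{-1}\sum_i(1-\ell_i)\hat\varphi_i$ thus tends to zero in probability. It is at most $1$, so its expectation also tends to zero. This proves (9).

*Step 2: the first equality.* Definition 1 gives $\sum_i(\hat\ell_i-t)\hat\varphi_i\le0$, and hence

$$
V(\hat\varphi)-tR(\hat\varphi)\le E\Delta\to0. \tag{11}
$$

By (7), $R(\hat\varphi)\ge c-o(1)$, so $\mathrm{mFDR}(\hat\varphi)\le t+o(1)$. Applying (9) to near-maximisers shows that both suprema in the theorem are at most $\mathrm{mTDR}(\hat\varphi)+o(1)$. The first equality follows, since $\hat\varphi$ itself competes in the first supremum.

*Step 3: the second equality.* It remains to modify $\hat\varphi$ so that its mFDR is at most $t$, while losing only $o(1)$ in mTDR. Let $z=\sum_iE[(\ell_i-t)\hat\varphi_i]$. If $z\le0$, no change is needed. Otherwise $0<z\le NE\Delta=o(N)$ by (11).

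Replacing $\hat\varphi_i$ by $\mathbf 1\{\ell_i<t\}$ lowers $z$ by the deterministic amount

$$
d_i=E[(\ell_i-t)\hat\varphi_i]+E(t-\ell_i)_+ .
$$

By (5), $\sum_id_i\ge z+cN\ge cN$. Make the replacement at the $\lceil z/c\rceil=o(N)$ sites with the largest $d_i$. These $d_i$ have average at least $c$, so their sum is at least $z$. The resulting procedure therefore has mFDR at most $t$. Its mTDR differs from that of $\hat\varphi$ by at most $\lceil z/c\rceil/(N\pi_1)=o(1)$. ∎

## Appendix A. An Auxiliary Result for Section 4

The following bound is standard. Theorem 2 uses only the case $m=1$.

**Lemma 6.** *Under Assumption B, let $h$ be measurable with values in $[0,1]$, and put $Y_j=h\big((\theta_i,X_i)_{(j-1)m<i\le jm}\big)$. Then*

$$
\operatorname{Var}\Big(\frac1n\sum_{j\le n}Y_j\Big)\le\frac1{\delta n},
\qquad\text{and hence}\qquad
E\Big|\frac1n\sum_{j\le n}Y_j-EY_1\Big|\le(\delta n)^{-1/2}.
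$$

**Proof.** Put $\kappa=1-Q_{01}-Q_{10}$, so that $|\kappa|\le1-2\delta$. By induction on $r$,

$$
(Q^r)_{u0}-\pi_0=\kappa^r\big(\mathbf 1\{u=0\}-\pi_0\big).
$$

Let $j<k$, and condition on all states and observations up to site $jm$. The law of the first state of block $k$ is then within $(1-2\delta)^{k-j}$ of $\pi$ in total variation. By the Markov property, the conditional mean of $Y_k$ is within the same distance of $EY_k$. Hence $|\operatorname{Cov}(Y_j,Y_k)|\le(1-2\delta)^{k-j}$, and the variance of the average is at most $(2/n)\sum_{r\ge0}(1-2\delta)^r=1/(\delta n)$. ∎

## References

K. Abraham, I. Castillo and E. Gassiat (2021). Multiple testing in nonparametric hidden Markov models: an empirical Bayes approach. arXiv preprint, January 2021. Published in *Journal of Machine Learning Research* 23(94):1–57, 2022. Section numbers and comparisons above refer to the preprint.

R. Atar and O. Zeitouni (1997). Exponential stability for nonlinear filtering. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 33:697–725.

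L. E. Baum, T. Petrie, G. Soules and N. Weiss (1970). A maximization technique occurring in the statistical analysis of probabilistic functions of Markov chains. *Annals of Mathematical Statistics* 41:164–171.

G. Birkhoff (1957). Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society* 85:219–227.

O. Cappé, E. Moulines and T. Rydén (2005). *Inference in Hidden Markov Models*. Springer.

Y. De Castro, E. Gassiat and S. Le Corff (2017). Consistent estimation of the filtering and marginal smoothing distributions in nonparametric hidden Markov models. *IEEE Transactions on Information Theory* 63:4758–4777. arXiv:1507.06510.

P. Lyu, X. Zhang and H. Cao (2024). Testing composite null hypotheses with high-dimensional dependent data: a computationally scalable FDR-controlling procedure. arXiv:2404.05808.

P. Müller, G. Parmigiani, C. Robert and J. Rousseau (2004). Optimal sample size for multiple testing: the case of gene expression microarrays. *Journal of the American Statistical Association* 99:990–1001.

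Y. Nie and Y. Wu (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

W. Sun and T. T. Cai (2007). Oracle and adaptive compound decision rules for false discovery rate control. *Journal of the American Statistical Association* 102:901–912.

W. Sun and T. T. Cai (2009). Large-scale multiple testing under dependence. *Journal of the Royal Statistical Society, Series B* 71:393–424.

E. Verbitskiy (2015). Thermodynamics of the binary symmetric channel. arXiv:1509.03231.
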